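# Exponentially Many Saddle Point Escaping Stages in Deep Rank-Two Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** From a small initialization, the loss of deep matrix factorization (DMF) alternates between plateaus and rapid declines. Cao et al. call each such pair a saddle point escaping (SPE) stage, and they conjecture that a rank-$R$ matrix is reconstructed in $R$ stages. We show that this holds for every uniquely completable matrix of rank one and fails exponentially at rank two. We construct a uniquely completable $n\times n$ matrix of rank two on which gradient flow, at any depth $L\ge3$ and from a small Gaussian initialization, passes $2^{\Omega(n)}$ strict saddle points before its loss is halved. RMSProp with a sufficiently small learning rate $\eta$ passes the same saddle points and needs $2^{\Omega(n)}/\eta$ iterations. All these saddle points have rank one, and their number is optimal up to the constant in the exponent.

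## I. Introduction

Deep networks trained from small weights often learn in steps. The simplest model of this behaviour is DMF, which fits a matrix by a product of trainable matrices [2], [3]. When the dynamics decouple, each step adds one singular value [2], [4]. The greedy low-rank picture [5] and the saddle-to-saddle conjecture [6] extend this description to general losses, again with one unit of rank per step.

Cao et al. [1] turn the picture into a count. Their Conjecture 1, drawn from matrix completion experiments, says that a rank-$R$ matrix takes $R$ SPE stages, so that the running time of RMSProp is $R$ times the duration of one stage. Their Theorem 1, an iteration bound proportional to $R$, is offered as the explanation.

In this work, we determine how far such a count can hold when the observed entries determine the target. At rank one there is exactly one stage. At rank two there can be $2^{\Omega(n)}$ stages. Neither the rank of the target nor the rank of the iterates controls their number, even up to a polynomial in $n$.

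Compared with earlier work, the new point is that a randomly initialized trajectory visits exponentially many saddle points. Bai et al. [7] observe extra stages for disconnected sampling patterns, where the rank still rises at each stage. Yalçın et al. [8] construct completion problems with exponentially many spurious local minima, which is a statement about the landscape. For diagonal networks in dimension $d$, Pesme and Flammarion [9] bound the number of stages above by $2^d$. Exponentially long transients are known for continuous Hopfield networks, whose weights can be designed freely [10]. We know of no earlier completion problem with superlinearly many stages from a small random initialization.

We borrow several ideas. The counter in our example is the Max-Cut construction of Michel and Scott [11], with different weights. Lotka–Volterra equations were used for diagonal networks by Berthier [12]. The first stage was studied in [6], [13], and rank-one completion under random sampling in [14]. The volume estimate near a strict saddle point follows Jin et al. [15].

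Section II fixes the model. Section III gives the example and states the results. Section IV discusses their scope, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Model

We write $\|\cdot\|$ for the Euclidean norm of a vector or parameter tuple and for the spectral norm of a matrix. Let $\Theta=(W_1,\dots,W_L)$ and $W=W_L\cdots W_1\in\mathbb R^{n\times n}$. Throughout, $L\ge3$, $n\ge2$, and the hidden widths are arbitrary. Let $P_\Omega$ keep the entries in the observed set $\Omega$ and erase the others. Put

$$G=P_\Omega W^*,\qquad E=P_\Omega(W-W^*),\qquad \phi(\Theta)=\ell(W)=\tfrac12\|E\|_F^2 .$$

The initialization is $\Theta(0)=\delta\,\Xi$, where $\Xi$ has independent standard Gaussian entries. We study the gradient flow $\dot\Theta=-\nabla\phi(\Theta)$ and the full-batch RMSProp of [1]:

$$
\begin{aligned}
V(t+1)&=0.99\,V(t)+0.01\,\|\nabla\phi(\Theta(t))\|^2,\\
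\Theta(t+1)&=\Theta(t)-\frac{\eta_t\,\nabla\phi(\Theta(t))}{\sqrt{V(t+1)/(1-0.99^{t+1})}+\varepsilon}.
\end{aligned}\tag{1}
$$

Here $V(0),\varepsilon\ge0$. Algorithm 1 of [1] has constant $\eta_t$, and Algorithm 2 enlarges $\eta_t$ periodically.

*Definition 1:* Let $Z_0=\{0\},Z_1,\dots,Z_T$ be compact sets of critical points on which $\phi$ has the constant values $\phi_0>\dots>\phi_T$. The flow *follows this chain of $T$ SPE stages* if, for every $\zeta>0$, there are $\gamma,\delta_0>0$ with the following property. For each $\delta<\delta_0$, with probability at least $1-\zeta$, there are times $0=t_0<\dots<t_T$ such that

1. $\operatorname{dist}(\Theta(t_k),Z_k)<\zeta$ for all $k$;
2. $\|\nabla\phi(\Theta(t))\|\ge\gamma$ whenever $t\le t_T$ and $\min_k|\phi(\Theta(t))-\phi_k|\ge\zeta$.

The first condition gives the plateaus, and the second gives the declines between them. A *strict saddle point* is a critical point at which the Hessian has a negative eigenvalue.

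The flow conserves the differences $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ [16]. Let $\mathcal M$ be the set on which they vanish and $\operatorname{rank}W_1\le1$. A nonzero point of $\mathcal M$ has the form

$$W_1=e_1b^\top,\qquad W_l=\rho\, e_le_{l-1}^\top\quad(1<l<L),\qquad W_L=a\,e_{L-1}^\top,$$

with unit vectors $e_l$ and $\|a\|=\|b\|=\rho$. The flow preserves this form and keeps the $e_l$ fixed. After dividing the velocity by $\kappa=\rho^{L-2}$, it becomes

$$a'=-Eb,\qquad b'=-E^\top a,\qquad W=\kappa\,ab^\top. \tag{2}$$

We define (2) on all of $\mathbb R^{2n}$ by setting $\rho^2=(\|a\|^2+\|b\|^2)/2$.

*Definition 2:* Suppose that the top singular value $\sigma_1(G)$ is simple, with unit singular vectors $u_1,v_1$. An orbit in $\mathcal M$ is *principal* if, as $t\to-\infty$, it tends to $0$ and $(a,b)/\rho\to(u_1,v_1)$ for a suitable choice of the signs of the $e_l$.

We use three standard facts.

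- **(F1)** Near a critical point $\bar\Theta$ of an analytic function $\phi$, we have $\|\nabla\phi\|\ge c|\phi-\phi(\bar\Theta)|^{\mu}$ for some $c>0$ and $\mu\in(0,1)$. Bounded orbits of analytic gradient flows converge [17].
- **(F2)** For a smooth gradient flow on a sphere, the initial points whose orbits converge to linearly unstable equilibria form a null set. This is [18] applied to the time-one map.
- **(F3)** A subset of $\mathbb R^m$ defined by polynomial equations of degree at most three has at most $3\cdot5^{m-1}$ connected components [19].

## III. Dynamical Analysis and the Number of SPE Stages

### A. Gradient Dynamics on a Rank-Two Example

At depth $L\ge3$, a second singular value grows much more slowly than the first singular vectors can rotate. We arrange for blocks of rows and columns to compete for the first singular vectors, and for this competition to run a counter. The construction has three steps.

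**1) Spins.** Let $\lambda=4/5$, $K\ge1$ and $N=8K+1$. Take spins $z_1,\dots,z_N\in\{\pm1\}$. For $0\le\nu<K$, level $\nu$ consists of the spins $z_{\nu,p}=z_{8\nu+p}$ with $1\le p\le8$. Level $K$ is the single spin $z_N$, which serves as both $z_{K,1}$ and $z_{K,8}$.

Put $w_\nu=\lambda^{16\nu}$. The nonzero symmetric couplings $J_{jj'}$ are the following, for each $\nu<K$:

- $(5,4,4,3,3,2,2)\,w_\nu$ along the path $z_{\nu,1},\dots,z_{\nu,8}$;
- $(6,-6,6)\,w_{\nu+1}$ from $z_{\nu,2},z_{\nu,4},z_{\nu,6}$ to $z_{\nu+1,1}$;
- $(1,-1,1)\,w_{\nu+1}$ from $z_{\nu,3},z_{\nu,5},z_{\nu,7}$ to $z_{\nu+1,8}$.

Each spin has at most six neighbours, and neighbours satisfy $|j-j'|\le13$. Let $h_j=\sum_{j'}J_{jj'}z_{j'}$, and call spin $j$ *unhappy* if $z_jh_j<0$. In the initial configuration $z^0$, each level $\nu<K$ is $(+,+,-,-,-,-,-,-)$ and $z_N^0=-1$.

**2) Blocks.** There are $2N$ *spin blocks* $(j,\pm)$ and $N+1$ *guards* $c_1,\dots,c_{N+1}$. The guards will load $z^0$ one spin at a time. The blocks have weights

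$$m_{(j,\pm)}=\lambda^j,\qquad m_{c_j}=\tfrac{40}{31}\lambda^j .$$

Define a symmetric matrix $Q$, indexed by blocks, by $Q_{ii}=1$ and the following table.

| Pair of blocks | Entry of $Q$ |
|---|---|
| $(j,+)$ and $(j,-)$ | $1$ |
| $c_j$ and $c_{j+1}$ | $7/9$ |
| any other two guards | $1$ |
| $c_j$ and $(j,z_j^0)$ | $4/5$ |
| $c_j$ and $(j',z_{j'}^0)$ with $j'<j$ | $0$ |
| $c_{N+1}$ and any spin block | $0$ |
| any other guard and spin block | $1$ |
| $(j,\sigma)$ and $(j',\sigma')$ with $j\ne j'$ | $\beta\lvert J_{jj'}\rvert\lambda^{-j-j'}$ if $\sigma\sigma'J_{jj'}<0$, else $0$ |

We call the entries in the last row *weak*. Here $\beta>0$ is a small rational absolute constant, fixed in Lemma 2. The entries of $Q$ lie in a finite set of rationals in $[0,1]$ that does not depend on $K$. Fix an absolute integer $d\ge100$ such that $dQ$ is integral.

**3) The matrix.** Each block $i$ has $6d$ rows and $6d$ columns, indexed by $(\mu,f)\in\mathbb Z_6\times\mathbb Z_d$. Let $\chi(\mu)=\frac{2}{\sqrt3}\sin\frac{\pi\mu}{3}$, whose values are $0,1,1,0,-1,-1$. The target is

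$$W^*_{(i,\mu,f),(i',\mu',f')}=\sqrt{m_im_{i'}}\;\chi(\mu-\mu'). \tag{3}$$

It has rank two, and both nonzero singular values equal $2\sqrt3\,d\sum_im_i$.

Let $\mathcal T$ be the tree that joins each $c_j$, $j\le N$, to $c_{j+1}$, $(j,+)$ and $(j,-)$. Its degrees are at most four. The observed entries are as follows.

- If $i=i'$, observe those with $\mu-\mu'\in\{1,2\}$.
- If $i\ne i'$, observe those with $f-f'\in\{0,\dots,dQ_{ii'}-1\}$ and $\mu-\mu'\in\{0,3\}$. As an exception, when $ii'\in\mathcal T$ and $f=f'$, use $\mu-\mu'\in\{1,4\}$ instead.

To reach any size $n\ge6d(3N+1)$, append fully observed zero rows and columns.

Every row and column of the $(i,i')$ submatrix has $2dQ_{ii'}$ observed entries. Their target values sum to $2dm_i$ if $i=i'$, and to $0$ otherwise. Hence, if $W=\xi\xi^\top\otimes\mathbf 1\mathbf 1^\top$ is constant on each submatrix and $x_i=\xi_i^2$, then

$$\ell(W)=\phi_0+6d^2\,(x^\top Qx-2m^\top x),\qquad \phi_0\ge 6d^2\|m\|^2. \tag{4}$$

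Put $g(x)=m-Qx$. Call $x\ge0$ *saturated on* a set $S$ of blocks if it vanishes outside $S$ and satisfies $g_i(x)\le0$ and $x_ig_i(x)=0$ for all $i\in S$. Every minimizer of (4) among nonnegative vectors supported in $S$ is saturated on $S$.

For $j\le N$ and a configuration $z$, define

$$A_j=\{(j',z^0_{j'}):j'<j\}\cup\{c_j\},\qquad B_j=A_j\cup\{c_{j+1}\},$$

$$S(z)=\{(j,z_j):j\le N\}\cup\{c_{N+1}\}.$$

Let $z^0,z^1,\dots$ be obtained by flipping unhappy spins until none remains. The supports of our saddle points will be

$$(S_1,\dots,S_T)=(A_1,B_1,\dots,A_N,B_N,S(z^0),S(z^1),\dots).$$

### B. Landscape Analysis and Convergence Analysis

We state the two theorems first, and then the lemmas that prove them. A matrix of rank $R$ is *uniquely completable* if no other matrix of rank at most $R$ agrees with it on $\Omega$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there are $\Omega$ and a uniquely completable $n\times n$ matrix $W^*$ of rank two, with both nonzero singular values equal to $1$, for which the following hold at every depth $L\ge3$ and all hidden widths.*

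*(a) The flow follows a chain of $T\ge2^{cn}$ SPE stages with $\phi_T>\phi_0/2$. The product $W$ has rank one on $Z_1,\dots,Z_T$, and $Z_1,\dots,Z_{T-1}$ consist of strict saddle points.*

*(b) For every $\zeta>0$ and every sufficiently small $\delta$, there is $\bar\eta>0$ such that the following holds with probability at least $1-\zeta$. For every schedule with $0<\inf\eta_t\le\sup\eta_t\le\bar\eta$, RMSProp passes within $\zeta$ of $Z_1,\dots,Z_T$ in this order. Moreover, $\phi(\Theta(t))>\phi_0/2$ whenever $\eta_0+\dots+\eta_{t-1}\le2^{cn}$.*

The next theorem shows that the rank cannot be lowered, and that saddle points of bounded rank cannot give more than $2^{O(n)}$ stages.

**Theorem 2.** *(a) If $W^*$ is uniquely completable and has rank one, the flow follows a chain of one SPE stage, which ends at $W=W^*$.*

*(b) For any $W^*$, $\Omega$ and $R\ge1$, the loss takes at most $5^{2nR}$ values at critical points with $\operatorname{rank}W\le R$.*

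The first two lemmas are combinatorial. They show that at each moment exactly one new block can grow.

**Lemma 1.** *Each configuration $z^0,z^1,\dots$ except the last has exactly one unhappy spin, and in $z^0$ it is spin $N$. Spin $N$ flips $3^K$ times. All these configurations satisfy $|h_j|\ge\lambda^{2j+14}$ for every $j$.*

**Lemma 2.** *If $\beta$ is a sufficiently small absolute constant, there is exactly one saturated point $x^k$ on each $S_k$, and its support is $S_k$. For $k<T$:*

1. *One block $i_k\notin S_k$ has $g_{i_k}(x^k)>0$, and every other $i\notin S_k$ has $g_i(x^k)<0$.*
2. *The only saturated point on $S_k\cup\{i_k\}$ is $x^{k+1}$.*
3. *We have $(Qx^k)_i\ge0.95\,m_i$ for all $i$. The matrix $\Gamma$ with zero diagonal and off-diagonal entries $Q_{ii'}\sqrt{x_i^kx_{i'}^k/(m_im_{i'})}$ satisfies $\|\Gamma\|\le0.22$.*

Let $Z_k$ be the set of $\Theta\in\mathcal M$ with $W=\xi\xi^\top\otimes\mathbf 1\mathbf 1^\top$ for some $\xi$ with $\xi_i^2=x_i^k$. Lemma 3 transfers Lemma 2 to the matrix problem. Its main task is to exclude escape directions that are not constant on blocks.

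**Lemma 3.** *The matrix (3) is uniquely completable, and $\sigma_1(G)$ is simple. The sets $Z_k$ consist of critical points, which are strict saddle points for $1\le k<T$, and $\phi_0>\dots>\phi_T>\phi_0/2$. Moreover:*

1. *Every principal orbit converges to a point of $Z_1$.*
2. *For $1\le k<T$, every nonconstant orbit in $\mathcal M$ that tends to a point of $Z_k$ as $t\to-\infty$ converges to a point of $Z_{k+1}$.*

The last two lemmas hold for any completion problem. They connect the Gaussian initialization, which lies outside $\mathcal M$, to the orbits in $\mathcal M$.

**Lemma 4.** *Suppose that $\sigma_1(G)$ is simple. A principal orbit lies in every linear subspace that contains $(u_1,v_1)$ and is invariant under (2). Moreover, there is $r_0>0$ such that the following hold for almost every $\Xi$ as $\delta\to0$.*

1. *The norm $\|\Theta\|$ first reaches $r_0$ at a time $\tau_0\le\delta^{-L}$, and $\int_0^{\tau_0}\|\Theta\|^{2L-2}dt=O(1)$.*
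2. *Every limit point of $\Theta(\tau_0)$ lies on a principal orbit.*
3. *If $0\le\tau-\tau_0=O(\log(1/\delta))$ and $\|\Theta\|=O(1)$ on $[\tau_0,\tau]$, every limit point of $\Theta(\tau)$ lies in $\mathcal M$.*

**Lemma 5.** *Suppose that $\sigma_1(G)$ is simple. Let $Z_1,\dots,Z_T\subset\mathcal M$ be compact sets of critical points with constant loss values $\phi_0>\phi_1>\dots>\phi_T$. If $Z_1,\dots,Z_{T-1}$ consist of strict saddle points and statements 1 and 2 of Lemma 3 hold, the flow follows this chain.*

## IV. Scope of the Example

On every $Z_k$, the product $W$ is orthogonal to $W^*$, because $\chi$ has mean zero. Thus the training loss falls through exponentially many stages while the reconstruction error at each plateau exceeds that of the zero matrix. An SPE stage need not correspond to any singular value of the target.

The loss in [1] is written with all entries observed, while its conjecture is drawn from and tested on incomplete matrices. Our example needs missing entries, a designed sampling pattern and a coherent target. It says nothing against the conjecture under full observation, or under uniform sampling of an incoherent matrix. It shows that a proof for matrix completion must use more than low rank, good conditioning and unique completability.

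The results are asymptotic, and we report no experiments. The constant $c$ is small, $\delta_0$ depends on $n$ and the architecture, and $\bar\eta$ also depends on $\delta$. Most of the declines are exponentially small, as they must be when the total loss is bounded.

## V. Conclusion

For uniquely completable matrices, the equality between the rank and the number of SPE stages holds at rank one and fails at rank two. At rank two, the worst-case number of stages spent at bounded rank is $2^{\Theta(n)}$. The exponential count also gives an iteration lower bound for RMSProp with small learning rates, with or without periodic larger steps.

Two questions remain. We do not know whether the bound $2^{O(nR)}$ is attained when $R$ grows with $n$. We also do not know whether Theorem 1(b) holds with a learning rate independent of $\delta$.

## Appendix

### Proof of Lemma 1

Put $D_0=1$ and $D_{\nu+1}=z_{\nu,2}-z_{\nu,4}+z_{\nu,6}$. Call level $\nu$ *finished* if all its spins equal $D_\nu$. Call a configuration *admissible* if, for each $\nu<K$,

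- the first $\pi_\nu$ spins of level $\nu$ equal $D_\nu$ and the others equal $-D_\nu$, where $\pi_0\ge2$;
- level $\nu+1$ is finished unless $\pi_\nu\in\{2,4,6\}$.

The configuration $z^0$ is admissible. In any admissible configuration, $D_{\nu+1}=D_\nu$ for $\pi_\nu\in\{2,3,6,7,8\}$, and $D_{\nu+1}=-D_\nu$ otherwise. Also $|z_{\nu,3}-z_{\nu,5}+z_{\nu,7}|=1$.

Since $w_{\nu+1}<w_\nu/35$, the fields in level $\nu$ have the following signs.

- At position $1$, including spin $N$, the sign is $D_\nu$.
- At an even position, it is the sign of the preceding spin.
- At $p\in\{3,5,7\}$ with $\pi_\nu\notin\{p-1,p\}$, it is the common sign of that spin and its two path neighbours.
- At $p\in\{3,5,7\}$ with $\pi_\nu\in\{p-1,p\}$, the two path terms cancel. The sign is $D_\nu$ if level $\nu+1$ is finished, and $-D_\nu$ otherwise.

In every case $|h_j|\ge w_{\nu+1}\ge\lambda^{2j+14}$.

A finished level therefore has no unhappy spin. An unfinished level $\nu$ has one exactly when $\nu=K$ or level $\nu+1$ is finished, and it is the first spin that differs from $D_\nu$. The unfinished levels form an initial segment. So exactly one spin is unhappy, unless all levels are finished.

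Flipping that spin finishes level $K$ or raises some $\pi_\nu$ by one. If the new value is $2$, $4$ or $6$, then $D_{\nu+1}$ changes sign and level $\nu+1$ restarts. No other $D_{\nu'}$ changes, so admissibility is preserved. The process ends because each flip increases $z^\top Jz$.

Level $0$ takes each of the values $\pi_0=2,4,6$ once. Each time a level takes one of these values, the next level runs to completion once. So level $\nu$ makes $3^\nu$ runs, and spin $N$ flips $3^K$ times. ∎

### Proof of Lemma 2

All implicit constants in this proof are absolute.

**Part 1: The saturated points.** Saturation on $S$ means

$$x_i=\Big(m_i-\sum_{i'\ne i}Q_{ii'}x_{i'}\Big)_+\qquad(i\in S). \tag{5}$$

In particular $x\le m$, so the weak terms contribute $O(\beta)\lambda^j$ to $(Qx)_{(j,\pm)}$.

Within $S_k$, the guards are not coupled to the spin blocks, and the spin blocks are coupled only weakly. On the spin blocks, (5) is a contraction in the norm $\max_i|x_i|/m_i$. Its solution is $x_{(j,\sigma)}=(1-O(\beta))\lambda^j$. A single guard has $x_i=m_i$. For the two guards of $B_j$, (5) is a contraction in the maximum norm, with solution

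$$x_{c_j}=\tfrac{153}{124}\lambda^j,\qquad x_{c_{j+1}}=\tfrac{9}{124}\lambda^j .$$

Now let $z$ be one of the configurations of Lemma 1. Suppose that each neighbour $j'$ of $j$ has $x_{(j',z_{j'})}=(1-O(\beta))\lambda^{j'}$ and $x_{(j',-z_{j'})}=0$. The weak terms then contribute

$$-\beta\lambda^{-j}z_jh_j+O(\beta^2)\lambda^j \tag{6}$$

to $g_{(j,-z_j)}-g_{(j,z_j)}$. By Lemma 1, for small $\beta$ this is positive if $j$ is unhappy and negative otherwise.

**Part 2: The signs outside $S_k$.** First take a guard $c_j$ whose index is below those of the guards in $S_k$. Spin $j$ contributes at least $(0.8-O(\beta))\lambda^j$ to $(Qx^k)_{c_j}$. Either spin $j+1$ or the guard $c_{j+1}$ contributes at least $0.76\lambda^j$ more. The total exceeds $\frac{40}{31}\lambda^j$, so $g_{c_j}<0$.

If $S_k=S(z)$, statement 1 now follows from (6). The block $i_k$ is $(j,-z_j)$, where $j$ is the unhappy spin.

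If $S_k$ is $A_j$ or $B_j$, then $x_{c_j}>1.2\lambda^j$, and the remaining blocks fall into four cases.

- The guards after $c_{j+1}$, the blocks of spins after $j$, and $(j,-z_j^0)$ have weight at most $\lambda^j$ and coupling $1$ to $c_j$. They have $g_i<0$.
- For $i=(j',-z_{j'}^0)$ with $j'<j$, compare $g_i$ with $g_{(j',z^0_{j'})}=0$. The guards contribute at most $-\lambda^j$ to the difference. If $j\le j'+13$, this outweighs the weak terms. Otherwise all neighbours of $j'$ are present, and (6) is negative because $j'\ne N$. So $g_i<0$.
- For $i=c_{j+1}$ at $A_j$, we have $(Qx^k)_i/m_i=35/36$, so $g_i>0$.
- For $i=(j,z_j^0)$, this ratio is $32/31+O(\beta)$ at $A_j$ and $153/155+O(\beta)$ at $B_j$. So $g_i<0$ at $A_j$ and $g_i>0$ at $B_j$.

This proves statement 1. The ratio $(Qx^k)_i/m_i$ is at least $1$ for $i\ne i_k$. For $i=i_k$ it is $35/36$, $153/155+O(\beta)$ or $1-O(\beta)$. Only one symmetric pair of entries of $\Gamma$ can be nonzero without being weak, and these entries are at most $\frac79\sqrt{9/128}<0.21$. The weak entries add $O(\beta)$ to $\|\Gamma\|$. This proves statement 3.

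**Part 3: The next saturated point.** A saturated point $x$ on $S_k\cup\{i_k\}$ exists, because (4) has a minimizer there. It suffices to show that $x$ is supported in $S_{k+1}$. For $S_k=A_j$ there is nothing to prove.

For $S_k=B_j$, let $y_1,y_2,y_3$ be the coordinates of $\lambda^{-j}x$ at $c_j$, $c_{j+1}$ and $(j,z_j^0)$. If $y_1>0$, then

$$y_1+\tfrac79y_2+\tfrac45y_3=\tfrac{40}{31},\qquad \tfrac79y_1+y_2\ge\tfrac{32}{31},\qquad \tfrac45y_1+y_3\ge1-O(\beta).$$

Eliminating $y_2$ gives

$$\tfrac{136}{279}\ge\tfrac{32}{81}y_1+\tfrac45y_3\ge\tfrac{40}{81}\big(\tfrac45y_1+y_3\big)\ge\tfrac{40}{81}-O(\beta).$$

This is impossible, since $136/279<0.49<40/81$. Hence $x_{c_j}=0$.

For $S_k=S(z)$ and $i_k=(j,-z_j)$, the blocks of the other spins are still coupled only weakly. So (6) applies and gives $g_{(j,z_j)}<g_{(j,-z_j)}\le0$. Hence $x_{(j,z_j)}=0$. ∎

### Proof of Lemma 3

The appended rows and columns can be ignored. They are fully observed, and (2) gives $a_p'=-\kappa\|b\|^2a_p$ for each appended row $p$. So $a_p$ vanishes identically if it tends to $0$ as $t\to-\infty$. The same holds for the columns.

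**Part 1: Unique completion.** Write a completion of rank at most two as $X_{pq}=\det(y_p,y'_q)$ with $y_p,y'_q\in\mathbb R^2$. These vectors are nonzero, since every row and column has a nonzero observed entry. An observed zero makes $y_p$ and $y_q'$ parallel.

Suppose $i\ne i'$ and $Q_{ii'}\ge7/9$. The observed zeros with $f-f'\in\{1,2\}$ connect all rows of $i$ and columns of $i'$ that share a residue $\mu\bmod3$. The graph of such pairs of blocks is connected and contains the triangle $c_1,(1,+),(1,-)$. So all row and column vectors with the same residue lie on one line. The nonzero observations show that the three lines are distinct.

Any three distinct lines in $\mathbb R^2$ can be mapped linearly to any other three. Comparing with the same representation of $W^*$, we get $X_{pq}=\alpha_p\alpha_q'W^*_{pq}$ for some scalars $\alpha_p,\alpha'_q$. Each nonzero observation forces $\alpha_p\alpha_q'=1$. These observations connect all rows and columns within each block, and they connect the blocks along $\mathcal T$. Hence $X=W^*$.

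**Part 2: The spectrum of the pattern.** Let $M_{ii'}$ be the $0/1$ mask of the $(i,i')$ submatrix, and let $G_{ii'}$ be the corresponding submatrix of $G$. Split $\mathbb R^{\mathbb Z_6\times\mathbb Z_d}$ orthogonally into three spaces:

- $\mathcal V_0$, the constant vectors;
- $\mathcal V_1$, the vectors that change sign under $\mu\mapsto\mu+3$;
- $\mathcal V_2$, the vectors with sum zero that are invariant under this shift.

All $M_{ii'}$ and $G_{ii'}$ are convolutions, so they preserve the splitting. We have $G_{ii}=m_iM_{ii}$. Evaluating on characters gives the following norms, where $i\ne i'$.

| | $\mathcal V_0$ | $\mathcal V_1$ | $\mathcal V_2$ |
|---|---|---|---|
| $M_{ii}$ | $2d$ | $\sqrt3\,d$ | $d$ |
| $M_{ii'}$ | $2dQ_{ii'}$ | $0$ | $\le2dQ_{ii'}$ |
| $G_{ii'}$ for $ii'\in\mathcal T$ | $0$ | $2\sqrt{m_im_{i'}}$ | $0$ |

The other $G_{ii'}$ vanish. Thus $G$ acts as $\operatorname{diag}(2dm_i)$ on the vectors that are constant on blocks. On their complement its norm is at most $(\sqrt3d+8)\max m_i<2d\max m_i$. The largest weight belongs to $c_1$ alone. So $\sigma_1(G)$ is simple, and $u_1=v_1$ is the normalized indicator of $c_1$.

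**Part 3: The Hessian.** Let $x=x^k$ and $u=\xi\otimes\mathbf 1$ with $\xi_i^2=x_i$. At $W=uu^\top$, both $Eu$ and $E^\top u$ equal $-2d\,g_i(x)\xi_i=0$ on block $i$. So $Z_k$ consists of critical points.

The Hessian of $(u,v)\mapsto\ell(uv^\top)$ at $(u,u)$ is the quadratic form

$$H(p,q)=2d\sum_i(Qx)_i\big(\|p_i\|^2+\|q_i\|^2\big)+2\sum_{i,i'}p_i^\top\big(2\xi_i\xi_{i'}M_{ii'}-G_{ii'}\big)q_{i'}.$$

Let $k<T$. If $p=q$ is the indicator of $i_k$, then $H=-24d^2g_{i_k}(x)<0$. So the saddle points are strict.

Put $Y=\sum_im_i(\|p_i\|^2+\|q_i\|^2)$. The table, statement 3 of Lemma 2 and the bound $|2x_i-m_i|\le m_i$ give

$$H\ge(1.9d-\sqrt3d-8)\,Y\quad\text{if all }p_i,q_i\in\mathcal V_1,$$

$$H\ge(1.9d-d-4d\|\Gamma\|)\,Y\quad\text{if all }p_i,q_i\in\mathcal V_2.$$

Both coefficients are positive. Hence $H$ is positive definite on the pairs $(p,q)$ that have sum zero in every block.

By Lemma 2, $x^{k+1}$ is the unique minimizer of (4) among nonnegative vectors supported in $S_k\cup\{i_k\}$. So $\phi_{k+1}<\phi_k$. Also $\phi_k=\phi_0-6d^2m^\top x^k<\phi_0$ for $k\ge1$. Finally, $m^\top x^T\le\sum_{i\in S_T}m_i^2<\|m\|^2/2$, so $\phi_T>\phi_0/2$.

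**Part 4: The connecting orbits.** Take a nonconstant orbit of (2) that tends to a point of $Z_k$ as $t\to-\infty$, where $1\le k<T$. At that point $a=b$, and this vector is constant on blocks. We repeatedly use the fact that a nonnegative nonincreasing function with limit $0$ at $-\infty$ is zero.

Translating all blocks by one element of $\mathbb Z_6\times\mathbb Z_d$ preserves the problem. It gives a second orbit with the same $\kappa(t)$ and the same backward limit. The difference $\Delta$ of the two orbits has sum zero in every block. For fixed $\kappa$, the Jacobian of (2) is minus the Hessian of $\ell(uv^\top)$ at $\sqrt\kappa(a,b)$. So Part 3 shows that $\|\Delta\|$ is nonincreasing near $-\infty$. Hence $\Delta\equiv0$, and the orbit is constant on blocks.

After a constant change of time, its values on the blocks satisfy

$$a_i'=m_ib_i-\kappa a_i\sum_{i'}Q_{ii'}b_{i'}^2,\qquad b_i'=m_ia_i-\kappa b_i\sum_{i'}Q_{ii'}a_{i'}^2 .$$

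For $\Delta_i=a_i^2-b_i^2$, this gives

$$\Delta_i'=-2\kappa\sum_{i'}Q_{ii'}\big(b_{i'}^2\Delta_i-b_i^2\Delta_{i'}\big).$$

Since $Q$ is symmetric and nonnegative, $\sum_i|\Delta_i|$ is nonincreasing, and so it vanishes. Then

$$(a_i-b_i)'=-\Big(m_i+\kappa\sum_{i'}Q_{ii'}b_{i'}^2\Big)(a_i-b_i),$$

so $a\equiv b$. With $x_i=\kappa a_i^2$, the system is now

$$a_i'=g_i(x)\,a_i. \tag{7}$$

Every coordinate with $g_i(x^k)<0$ vanishes identically. The coordinates in $S_k$ never vanish. The coordinate $i_k$ does not vanish either, because the loss falls below $\phi_k$ while $x^k$ minimizes (4) on $S_k$.

The orbit is bounded by (4), since $x^\top Qx\ge\|x\|^2$ for $x\ge0$. By (F1) it converges, and its limit is nonzero because the loss is below $\phi_0$. At the limit, $x_ig_i(x)=0$. Also $g_i(x)\le0$ on $S_k\cup\{i_k\}$, since otherwise $|a_i|$ would grow exponentially by (7). The limit is therefore saturated on this set, and it equals $x^{k+1}$ by Lemma 2.

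Finally, the line through $(u_1,v_1)$ is invariant under (2). By Lemma 4, whose proof is independent of this one, it contains every principal orbit. The preceding paragraph, applied to the set $\{c_1\}$, shows that such an orbit converges to $Z_1$. ∎

### Proof of Lemma 4

Write $r=\|\Theta\|$, $\omega=\Theta/r$ and $F(\Theta)=\langle G,W\rangle$. Then $\dot\Theta=\nabla F(\Theta)+O(r^{2L-1})$.

**Part 1: The distance from $\mathcal M$.** The conserved differences have norm at most $\vartheta=\delta^2\|\Xi\|^2$. Put $s=(\sigma_2(W_1)^2+\vartheta)^{1/2}$. Let $v$ be a unit eigenvector of $W_1^\top W_1$ for its second eigenvalue, and let $y=W_1v$. Then $\|y\|\le s$, and the first conserved difference gives

$$\|W_2^\top W_2y\|\le s^3,\qquad \|W_2y\|^2\le s^4 .$$

The second gives $\|W_3W_2y\|^2\le s^6+\vartheta s^4\le2s^6$. So $\|Wv\|\le\sqrt2\,r^{L-3}s^3$.

We have $\frac{d}{dt}W_1^\top W_1=-E^\top W-W^\top E$, and $E$ is bounded because the loss decreases. At almost every time, the derivative of an eigenvalue is this quadratic form evaluated at one of its unit eigenvectors. Hence $|\frac{d}{dt}s^2|\le Cr^{L-3}s^3$, and therefore

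$$\Big|\frac{d}{dt}\frac1s\Big|\le Cr^{L-3}. \tag{8}$$

**Part 2: The homogeneous flow.** Consider $\dot\Theta=\nabla F(\Theta)$, started at $\Xi$. Along this flow, $F$ is nondecreasing and $\frac{d}{dt}r^2=2LF$. The flow preserves volume, because $F$ is affine in each coordinate.

Let $U$ be the set of points in a given closed ball about $0$ whose forward orbits keep $F\le0$. It is compact, and the time-one map $\Phi$ sends it into itself. Volume preservation gives $\int_U(F\circ\Phi-F)=0$. So $\nabla F=0$ almost everywhere on $U$, and $U$ is null.

Thus almost every orbit reaches $F>0$. The direction $\omega$ follows the gradient ascent flow of $F$ on the sphere, in a time scale in which $\log r$ has derivative $LF(\omega)$. It follows that $r\to\infty$ and that this new time tends to infinity. By (F1) and (F2), $\omega$ almost surely converges to a point $\bar\omega$ with

$$\nabla F(\bar\omega)=\psi\bar\omega,\qquad\psi>0,\qquad\nabla^2F(\bar\omega)\preceq\psi I\ \text{ on }\bar\omega^\perp. \tag{9}$$

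The identity $W_{l+1}^\top\partial_{l+1}F=(\partial_lF)W_l^\top$ shows that the conserved differences vanish at $\bar\omega$. So $\bar\omega=\sum_j\omega_j$, where $\omega_j$ has layers $\rho_je_{l,j}e_{l-1,j}^\top$ and the $e_{l,j}$ are orthonormal for each $l$.

We have $F(\sum_j\alpha_j\omega_j)=\sum_j\alpha_j^LF(\omega_j)$. Hence the Hessian form equals $(L-1)\psi\|\cdot\|^2$ on the span of the $\omega_j$. Since $L\ge3$, (9) allows only one term. It has $\rho=L^{-1/2}$, and $(e_L,e_0)$ is a singular pair of $G$ with singular value $\psi\rho^{2-L}$.

Suppose that this value is below $\sigma_1(G)$. Perturb $W_L$ by $u_1e_{L-1}^\top$ and $W_1$ by $e_1v_1^\top$. This direction is orthogonal to $\bar\omega$ and has Rayleigh quotient $\sigma_1(G)\rho^{L-2}>\psi$, contrary to (9). Therefore

$$\bar\omega\in\mathcal M,\qquad F(\bar\omega)=\sigma_1(G)L^{-L/2}.$$

**Part 3: Growth to radius $r_0$.** By Sard's theorem, choose $\sigma_*\in(\sigma_2(G),\sigma_1(G))$ such that $F_*=\sigma_*L^{-L/2}$ is a regular value of $F$ on the sphere. The true flow satisfies

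$$\dot r=r^{L-1}\big(LF(\omega)+O(r^L)\big),\qquad\tfrac{d}{dt}F(\omega)=r^{L-2}\big(\|\nabla_{\rm sph}F(\omega)\|^2+O(r^L)\big).$$

So, for small $r_0$, the condition $F(\omega)\ge F_*$ persists while $r\le r_0$. It implies $cr^{L-1}\le\dot r\le Cr^{L-1}$.

The curve $\delta^{-1}\Theta(\delta^{2-L}t)$ converges to the homogeneous flow on compact intervals of existence. By Part 2, there is a time $t_*=O(\delta^{2-L})$ such that $r=O(\delta)$ on $[0,t_*]$, $F(\omega(t_*))>F_*$, and $s(t_*)/r(t_*)$ is below any prescribed positive constant. Integrating $dt\le dr/(cr^{L-1})$ from $t_*$ proves statement 1.

The same substitution in (8) gives

$$\frac1{s(\tau_0)}\ge\frac1{s(t_*)}-\frac{C}{r(t_*)}\ge\frac1{2s(t_*)}.$$

Thus $s(\tau_0)=O(\delta)$. Under the hypotheses of statement 3, (8) also gives $s(\tau)=O(\delta)$. This proves statement 3.

**Part 4: The limit orbit.** A limit point of $\Theta(\tau_0)$ lies in $\mathcal M$. Since $\tau_0-t_*\to\infty$, its whole backward orbit has $F(\omega)\ge F_*$ and $\dot r\ge cr^{L-1}$. So that orbit tends to $0$.

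With $y=(a,b)$, write (2) as

$$y'=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}y+\mathcal N(y),$$

where $\mathcal N$ is homogeneous of degree $L+1$. The time in this equation also tends to $-\infty$, because $\|y'\|\le C\|y\|$. The bound $F(\omega)\ge F_*$ gives $\|y\|'\ge(\sigma_*-C\|y\|^L)\|y\|$.

Let $\varrho\le1$ be the distance from $y/\|y\|$ to the line through $(u_1,v_1)$. Then

$$\varrho'\le-(\sigma_*-\sigma_2(G))\,\varrho+C\|y\|^L .$$

Integrating from $-\infty$ shows that $\varrho\to0$ backwards in time. This proves statement 2.

Now take any principal orbit and an invariant subspace containing $(u_1,v_1)$, and let $\varrho$ measure the distance to that subspace. By homogeneity, the linear part and $\mathcal N$ each preserve the subspace. So, near $-\infty$, the same inequality holds with last term $C\|y\|^L\varrho$. A bounded nonnegative solution must vanish there. Hence the orbit lies in the subspace. ∎

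### Proof of Lemma 5

**Part 1: Few points linger near a strict saddle point.** At such a point, let $\Pi$ project onto the negative eigenspaces of the Hessian, and suppose that their eigenvalues are at most $-h<0$. Choose a closed ball $\mathcal B$ about the point on which (F1) holds and the Hessian stays within $h/4$ of its value at the centre.

Let $\Delta$ be the difference of two orbits in $\mathcal B$, and put $q=\|\Pi\Delta\|^2-\|(I-\Pi)\Delta\|^2$. While $q\ge0$,

$$\dot q\ge2h\|\Pi\Delta\|^2-\tfrac h2\|\Delta\|^2\ge hq .$$

So the points whose orbits stay in $\mathcal B$ for time $t$ meet each line parallel to a fixed negative eigenvector in a set of diameter $O(e^{-ht/2})$. By Fubini's theorem, their volume is $O(e^{-ht/2})$. Cover each $Z_k$, $1\le k<T$, by the interiors of finitely many such balls centred in $Z_k$.

**Part 2: Long stays are improbable.** For constants $A,A'$, consider the following *bad event*. There is an integer $j\le2\delta^{-L}$ such that

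$$\int_0^j\|\Theta\|^{2L-2}dt\le A\log(1/\delta),$$

and $\Theta$ stays in one of the balls throughout $[j,j+A'\log(1/\delta)]$.

Each entry of $W$ is affine in each coordinate of $\Theta$, so

$$\operatorname{tr}\nabla^2\phi=\sum_{(p,q)\in\Omega}\|\nabla W_{pq}\|^2\le C\|\Theta\|^{2L-2}.$$

By Liouville's formula, the injective time-$j$ map has Jacobian determinant at least $\delta^{CA}$ at the initial points in question. The initial density is at most $\delta^{-\dim\Theta}$. Part 1 and a union bound now show that the bad event has probability

$$O\big(\delta^{-L-\dim\Theta-CA+cA'}\big).$$

For each integer $A$, choose $A'$ so that this is $O(\delta)$.

**Part 3: Following the chain.** Suppose that Definition 1 fails for some $\zeta$. Then there are a summable sequence of scales $\delta$ and a sequence $\gamma\to0$ for which its conditions fail with probability greater than $\zeta$.

By the reverse Fatou lemma and the Borel–Cantelli lemma, we can fix $\Xi$ with three properties: Lemma 4 applies, the conditions fail infinitely often, and for each $A$ the bad event occurs only finitely often. Keep only the failing scales, and pass to further subsequences as needed.

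We construct times $\tau_k$, for $0\le k<T$, such that

- $\tau_k-\tau_0=O(\log(1/\delta))$ and $\|\Theta\|=O(1)$ on $[0,\tau_k]$;
- $\Theta(\tau_k)$ converges to a point of an orbit $\mathcal O_k$ from $Z_k$ to $Z_{k+1}$.

Lemma 4 supplies $\tau_0$. Given $\tau_k$, let $\bar\Theta\in Z_{k+1}$ be the forward limit of $\mathcal O_k$. Choose $t_{k+1}\le\tau_k+\log(1/\delta)$ with $t_{k+1}-\tau_k\to\infty$ so slowly that $\Theta$ tracks $\mathcal O_k$ with error $o(1)$ on $[\tau_k,t_{k+1}]$. Then $\Theta(t_{k+1})\to\bar\Theta$.

If $k+1<T$, take a ball $\mathcal B$ of the cover of $Z_{k+1}$ with $\bar\Theta$ in its interior. Let $\tau_{k+1}$ be the first time after $t_{k+1}$ at which $\Theta$ reaches $\partial\mathcal B$. Part 2, with $j=\lceil t_{k+1}\rceil$, gives $\tau_{k+1}-t_{k+1}=O(\log(1/\delta))$. Along a subsequence, $\Theta(\tau_{k+1})$ converges to a point $\hat\Theta\in\partial\mathcal B$. By Lemma 4, $\hat\Theta\in\mathcal M$.

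Since $\bar\Theta$ is an equilibrium, $\tau_{k+1}-t_{k+1}\to\infty$. So the backward orbit $\hat\Theta(t)$, $t\le0$, stays in $\mathcal B$. Arc length along the flow is $\int|d\phi|/\|\nabla\phi\|$. Bounding the length from time $t_{k+1}$ by (F1) and passing to the limit gives

$$\|\hat\Theta(t)-\bar\Theta\|\le C\,|\phi(\hat\Theta(t))-\phi_{k+1}|^{1-\mu}\qquad(t\le0).$$

On a bounded backward orbit, the gradient tends to zero along a sequence of times. By (F1) and monotonicity, $\phi(\hat\Theta(t))\to\phi_{k+1}$ as $t\to-\infty$. Hence $\hat\Theta(t)\to\bar\Theta$. This orbit is nonconstant, so by hypothesis it converges forward to $Z_{k+2}$. This completes the induction.

Condition 1 of Definition 1 now holds for small $\delta$. The loss is monotone, and along $\mathcal O_k$ it takes every value in $(\phi_{k+1},\phi_k)$. So, at the times covered by condition 2, $\Theta$ is within $o(1)$ of fixed compact arcs of the $\mathcal O_k$. The gradient does not vanish on these arcs. Condition 2 therefore holds for small $\delta$ and $\gamma$, which is a contradiction. ∎

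### Proof of Theorem 1

Take the largest $K$ with $6d(24K+4)\le n$. By Lemmas 1, 3 and 5, the flow follows a chain with $T\ge3^K$.

Multiplying the target by $\alpha>0$ multiplies the orbits by $\alpha^{1/L}$ and rescales time. The nonzero singular values of (3) lie between absolute positive constants. So we may normalize them to $1$, changing distances by at most an absolute factor. This proves (a).

On $Z_k$, the rows of $W_L$ in block $i$ have Frobenius norm $\rho\,(x_i^k/\sum_{i'}x_{i'}^k)^{1/2}$. Both $\sum_ix_i^k$ and $\rho$ lie between absolute positive constants. Each flip of spin $N$ therefore gives $\operatorname{dist}(Z_k,Z_{k+1})\ge c'\lambda^{N/2}$. Since $3\lambda^4>1.2$,

$$\sum_k\operatorname{dist}(Z_k,Z_{k+1})\ge c''\,(1.2)^K . \tag{10}$$

We may assume that $\zeta$ is below one third of each distance in (10), and that $\phi>\phi_0/2$ within distance $\zeta$ of $Z_T$. Apply (a) with $\zeta/2$, and fix a successful initialization.

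Its orbit on $[0,t_T]$ is compact and contains no critical point. In a small neighbourhood of this arc, (1) is Euler's method with steps at most $10\bar\eta/\|\nabla\phi\|=O(\bar\eta)$. The steps are also bounded below, since $V$ stays bounded and $\inf\eta_t>0$. As $\bar\eta\to0$, the Euler polygons therefore converge to the arc, uniformly over the schedules.

Choose a deterministic $\bar\eta$ that is small enough for all but probability $\zeta/2$ of the successful initializations. The iterates then pass within $\zeta$ of each $Z_k$ in order, and their loss stays above $\phi_0/2$ up to the visit to $Z_T$.

By that visit, the path has length at least one third of (10). Each step of (1) has length at most $10\eta_t$. So the learning rates used up to that visit sum to at least $c''(1.2)^K/30$. This exceeds $2^{cn}$ for a small absolute $c$ and large $n$, which proves (b). ∎

### Proof of Theorem 2

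(a) Changing the signs of rows and columns preserves the law of $\Xi$. So assume $W^*=a^*b^{*\top}$ with $a^*,b^*\ge0$. The observed entries connect the rows and columns on which $a^*$ and $b^*$ are positive. Otherwise, doubling $a^*$ and halving $b^*$ on one component would give a second completion.

By the Perron–Frobenius theorem, $\sigma_1(G)$ is simple, and $u_1,v_1$ are positive on these indices and zero elsewhere. The subspace on which the other coordinates vanish is invariant. By Lemma 4, we may delete those coordinates from a principal orbit. The remaining coordinates are positive near $-\infty$, and (2) keeps them positive.

We use an entropy function of the kind familiar from reaction networks [20]:

$$\Psi=\sum_pa_p^2\Big(\log\frac{a_p}{a_p^*}-\frac12\Big)+\sum_qb_q^2\Big(\log\frac{b_q}{b_q^*}-\frac12\Big)+(L-2)\rho^2\Big(\log\rho-\frac12\Big).$$

Along (2),

$$\Psi'=-2\sum_{(p,q)\in\Omega}a_pb_q\,(W_{pq}-W^*_{pq})\log\frac{W_{pq}}{W^*_{pq}}\le0. \tag{11}$$

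Since $\Psi$ is coercive, the orbit is bounded. By (F1), it converges to an equilibrium with $a,b\ge0$, which is nonzero because its loss is below $\phi_0$. A zero coordinate adjacent to a positive one would have a positive derivative. By connectivity, all coordinates of the limit are positive.

At this equilibrium, (11) forces $W=W^*$ on $\Omega$, and hence everywhere. Lemma 5, with $T=1$ and $Z_1=\{\Theta\in\mathcal M:W=W^*\}$, completes the proof.

(b) At a critical point, the equations for the first and last layers give $W^\top E=0$ and $EW^\top=0$. Write $W=XY^\top$ with $X,Y\in\mathbb R^{n\times R}$, whose columns lie in the ranges of $W$ and $W^\top$ respectively. Then $EY=0$ and $E^\top X=0$. So $(X,Y)$ is a critical point of the quartic polynomial $\ell(XY^\top)$.

By (F3), the critical set of this polynomial has at most $5^{2nR}$ components. By Sard's theorem, the polynomial is constant on each of them. ∎
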